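# Exponential-time algorithms for non-negative ℓ₀ minimization: extension of the upper bound theorem to the noisy setting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Non-negative ℓ₀ minimization is NP-hard, and exhaustive search solves it by testing the 2ⁿ supports of a dictionary with n atoms. We ask whether the sign constraints can shorten this search when the dictionary and the noise are arbitrary. We extend McMullen's upper bound theorem to supports that fit the data only approximately, but whose coefficients are positive and significant. For every c larger than the golden ratio, this yields a randomized algorithm running in time cⁿ up to polynomial factors. It lists all minimizers of the penalized problem for all regularization parameters outside a data-dependent set of bounded logarithmic measure. It also approximates the sparsity-constrained problem within a factor depending only on c, with no extra atom. For the latter problem, every fixed factor above 1 is reached with a base below 2. The golden ratio is the best possible base for the listing task, which requires base 2 without sign constraints.**

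## I. INTRODUCTION

In spectroscopy, spectral unmixing and tomography, a data vector $y\in\mathbb R^m$ is often modeled as a non-negative combination of a few columns, or atoms, of a dictionary $A\in\mathbb R^{m\times n}$. The combination is sought by solving one of the problems

$$\min_{x\ge0,\ \|y-Ax\|\le\epsilon}\|x\|_0\qquad(\ell_0C+)$$

$$\min_{x\ge0,\ \|x\|_0\le K}\|y-Ax\|^2\qquad(\ell_0C'+)$$

$$\min_{x\ge0}\ \|y-Ax\|^2+\lambda\|x\|_0\qquad(\ell_0P+)$$

where $\|\cdot\|$ is the Euclidean norm and $\|x\|_0$ counts the non-zero entries of $x$. The same labels without "+" refer to the signed problems.

Building on Natarajan's reduction [2], Nguyen, Soussen, Idier and Djermoune [1] proved that the three non-negative problems are NP-hard, the last one for $0<\lambda<3$. So non-negativity does not bring polynomial-time algorithms unless P = NP. A finer question is whether it brings any worst-case advantage. *Can the sign constraints be used to avoid testing all $2^n$ supports, whatever the dictionary and the noise?*

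When an exact representation $y=Ax$ is required, classical results give a positive answer. The sparsest solutions are vertices of the polyhedron $\{x\ge0:Ax=y\}$. By the upper bound theorem [3, 4], there are at most about $\varphi^n$ vertices, where $\varphi=(1+\sqrt5)/2\approx1.618$. This argument breaks down for approximate fits. For instance, if $A$ is the identity, $y$ is the all-one vector and $\lambda=1$, then $(\ell_0P+)$ has $2^n$ minimizers.

We show that such behavior is confined to a bounded amount of the regularization path. Let $O^*$ hide factors polynomial in the input length. For every $c>\varphi$, we give a constant $\Lambda$ and a randomized $O^*(c^n)$ algorithm with the following guarantees, which hold for all rational $A$ and $y$ with probability at least $1-2^{-n}$.

- It lists all minimizers of $(\ell_0P+)$ for every $\lambda$ outside a set $X$ with $\int_X d\lambda/\lambda\le\Lambda$. The set $X$ depends on $(A,y)$, and the algorithm can tell whether $\lambda\in X$.
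- It solves $(\ell_0C'+)$ exactly whenever the optimal value for $K-1$ atoms is at least $1+\Lambda/n$ times that for $K$ atoms.
- It approximates $(\ell_0C'+)$ within the factor $e^\Lambda$ for every $K$.

One may take $\Lambda=32$ for $c=1.82$. A variant approximates $(\ell_0C'+)$ within any fixed factor above 1 with a base below 2, for example within $1.25$ in time $O^*(1.97^n)$. We do not obtain an exact algorithm with base below 2 for all values of $\lambda$ or $K$.

Section II reviews earlier work and proves the counting theorem behind these results. Section III derives the algorithms, and Section IV lists some open questions.

## II. COUNTING AND LISTING SIGNIFICANT SUPPORTS

### A. Background on non-negative least squares and polyhedra

For $S\subseteq\{1,\dots,n\}$, let $A_S$ be the submatrix made of the atoms $a_i$, $i\in S$. Let $V_S$ be their span and $\Pi_S$ the orthogonal projector onto $V_S$.

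Let $\bar y=A\bar x$, with $\bar x\ge0$, be the projection of $y$ onto the cone generated by all atoms. For rational data, such non-negative least squares (NNLS) problems are solved exactly in polynomial time [5]. The *excess error* of a vector $x\ge0$ is

$$E(x):=\|y-Ax\|^2-\|y-\bar y\|^2\ \ge\ \|\bar y-Ax\|^2. \tag{1}$$

The inequality holds because $\langle y-\bar y,Ax-\bar y\rangle\le0$. An approximation ratio for $E$ implies the same ratio for $\|y-Ax\|^2$.

We call a support $S$ *positive* if its atoms are linearly independent and the least squares coefficients of $y$ on them are all positive. The empty set is positive. We write $x^S$ for these coefficients padded with zeros, and $E(S):=E(x^S)$.

For every $x\ge0$, there is a positive $S\subseteq\operatorname{supp}(x)$ with $E(S)\le E(x)$. Indeed, take a sparsest NNLS solution on $\operatorname{supp}(x)$. Its atoms are independent by Carathéodory's theorem, and its residual is orthogonal to them. Hence only positive supports need to be considered. In particular, every minimizer of $(\ell_0P+)$ equals $x^S$ for some positive $S$.

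We will use three classical facts.

- **F1** (McMullen [3]). A polytope of dimension $d\ge1$ with at most $N$ facets has at most $2\binom{N-\lceil d/2\rceil}{\lfloor d/2\rfloor}$ vertices.
- **F2** (see [6]). If no basic solution of a rational system $Cz=b$ is degenerate, the vertices of $\{z\ge0:Cz=b\}$ can be listed in polynomial time per vertex.
- **F3** (Šidák [7]). Every centered Gaussian vector $(Z_1,\dots,Z_k)$ satisfies $\Pr(|Z_i|<t\text{ for all }i)\ge\prod_i\Pr(|Z_i|<t)$.

### B. Existing analyses of exact and approximate algorithms

Exact solvers rely on branch and bound, both in the signed case [8] and in the non-negative case [9]. They are often fast, but we know of no worst-case bound for them that is exponentially better than exhaustive search. For fixed $K$, Har-Peled *et al.* [10] obtain a $(1+\delta)$-approximation from about $n^{K-1}$ nearest neighbor queries, which is a polynomial saving.

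In polynomial time, no finite ratio can be achieved for $(\ell_0C'+)$ unless P = NP, since the reductions in [1, 2] make it hard to decide whether the optimum is zero. Polynomial-time guarantees exist for the $\ell_1$ error when $A$ is entrywise non-negative and more than $K$ atoms are allowed [11, 12]. Generic exponential-time approximation methods [13] also relax the size of the support. We are not aware of an earlier $O^*(c^n)$ algorithm with $c<2$ that achieves a constant ratio for $(\ell_0C'+)$ on arbitrary data.

On the negative side, Gupte and Vaikuntanathan [14] argued that brute force is optimal for signed sparse regression, using several conjectures including the weighted clique hypothesis. That hypothesis has since been refuted [15], as has the exponential time hypothesis (see the account in [16]). Our results use neither these hypotheses nor the algorithms that refute them.

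Several ingredients below are borrowed. The golden-ratio form of F1 appears in [4], and a continuous analogue of F1 for probability measures is given in [17]. The link between solid angles and random subspaces is classical [18] and is central to the work of Donoho and Tanner [19]. The Student law of a least squares estimate under Gaussian sketching is also known [20]. What is new here is the use of F1 on a randomly sketched system to control the approximate fits of a fixed, arbitrary instance.

### C. New analysis in the noisy setting

Let $S$ be positive. For $i\in S$, let $u_i$ be the unit vector of $V_S$ that is orthogonal to $V_{S\setminus\{i\}}$ and satisfies $\langle u_i,a_i\rangle>0$. The coefficient of $a_i$ in a vector $w\in V_S$ has the sign of $\langle u_i,w\rangle$. Therefore

$$h_i:=\langle u_i,\Pi_Sy\rangle>0,\qquad \Pi_{S\setminus\{i\}}y=\Pi_Sy-h_iu_i. \tag{2}$$

Removing atom $i$ raises the least squares error by $h_i^2$. Set $\Delta(S):=\min_{i\in S}h_i^2$, with $\Delta(\emptyset):=\infty$. For $\nu>0$, we call $S$ *$\nu$-significant* if it is positive and

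$$E(S)\le\nu\,\Delta(S).$$

In words, each atom of $S$ is worth at least a fraction $1/\nu$ of the excess error. We will take $\nu$ proportional to $n$, so that this requirement is mild. Finally, let

$$U(n,k):=\binom{\lfloor(n+k)/2\rfloor}{k}.$$

**Theorem II.1.** *Let $k,\nu\in\{1,\dots,n\}$. For all real $A$ and $y$, the number of $\nu$-significant supports of size $k$ is at most*

$$2n(n+2)(k+\nu+1)\,U(n,k)\binom{k+\nu}{k}.$$

*For rational data, a randomized algorithm lists the $\nu$-significant supports of all sizes, with probability at least $1-2^{-n}$, in time $O^*(T(n,\nu))$, where*

$$T(n,\nu):=\max_k\,U(n,k)\binom{k+\nu}{k}\le\min\left\{\varphi^n\binom{n+\nu}{\nu},\ \Big(\frac53\Big)^n16^\nu\right\}. \tag{3}$$

Given $R\in\mathbb R^{k\times m}$ and $g\in\mathbb R^k$, we say that a set $S$ of size $k$ is *captured* if $RA_S$ is invertible and

$$(RA_S)^{-1}(R\bar y+\eta g)>0\quad\text{for some }\eta>0. \tag{4}$$

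The proof has three steps. First, any pair $(R,g)$ captures few sets. Second, a Gaussian pair captures each significant support with a probability bounded below in terms of $k$ and $\nu$ only. Third, the two bounds are combined.

*1) Number of captured sets:* Let $C=[RA,\,-g]$, of size $k\times(n+1)$. We may assume that $C$ has rank $k$, since otherwise nothing is captured. For $\theta>0$, define

$$b=R\bar y+C(\theta,\theta^2,\dots,\theta^{n+1})^T,\qquad P=\{z\ge0:Cz=b\}.$$

The polyhedron $P$ contains the positive point $(\bar x,0)+(\theta,\dots,\theta^{n+1})$, so it has dimension $n+1-k$. For small enough $\theta$, two properties hold.

- Every basic solution has exactly $k$ non-zero entries, because each basic entry is a non-zero polynomial in $\theta$.
- For every captured $S$, some point of $P$ has support $S\cup\{n+1\}$, because the inequalities in (4) are strict.

Add one inequality that makes $P$ bounded and cuts off no vertex. The resulting polytope has at most $n+2$ facets. With $s=\lfloor(n+k)/2\rfloor$, F1 bounds the number of vertices of $P$ by

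$$2\binom{s+2}{k+1}=\frac{2(s+2)(s+1)}{(k+1)(s+1-k)}\binom sk\le2(n+2)\,U(n,k).$$

If $S$ is captured, the points of $P$ supported in $S\cup\{n+1\}$ form a non-empty face, which contains a vertex. So $S\cup\{n+1\}$ is the support of a vertex plus one index, and there are at most $n$ choices for this index. All captured sets thus lie in a family of at most

$$2n(n+2)\,U(n,k) \tag{5}$$

candidates. For rational data, the usual bounds on determinants provide a suitable $\theta$ of polynomial bit length. By F2, the candidates can then be listed in time $O^*(U(n,k))$.

*2) Probability of capture:* Let $S$ be $\nu$-significant with $|S|=k$, and put $v=\Pi_Sy$ and $h=\sqrt{\Delta(S)}$. Let $R$ and $g$ have independent standard Gaussian entries. We show that (4) holds for the particular value $\eta=h$ with probability at least

$$p:=\left[(k+\nu+1)\binom{k+\nu}{k}\right]^{-1}. \tag{6}$$

Let the columns of $Q$ be an orthonormal basis of $V_S$. Then $G=RQ$ is a $k\times k$ standard Gaussian matrix and is almost surely invertible. So there is a unique $w\in V_S$ with $Rw=R\bar y+hg$. We need $\langle u_i,w\rangle>0$ for all $i\in S$. By (2), it suffices that $w-v$ belong to the symmetric set

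$$D=\{z\in V_S:|\langle u_i,z\rangle|<h\text{ for all }i\in S\}.$$

Set $d=\Pi_S\bar y-v$ and $\rho=(\|\bar y-\Pi_S\bar y\|^2+h^2)^{1/2}$. By Pythagoras' theorem and (1),

$$\rho\ge h,\qquad \rho^2+\|d\|^2=\|\bar y-v\|^2+h^2\le(\nu+1)h^2. \tag{7}$$

Since $\bar y-\Pi_S\bar y$ is orthogonal to $V_S$, we have $R(\bar y-\Pi_S\bar y)+hg=\rho g'$, where $g'$ is standard Gaussian and independent of $G$. Hence

$$w-v=d+\rho\,QG^{-1}g'.$$

The vector $(G^{-1}g',-1)$ spans the kernel of the Gaussian matrix $[G,g']$, which is a uniformly distributed line in $\mathbb R^{k+1}$. Thus $G^{-1}g'$ has the law of $\zeta/|\zeta_0|$, where $(\zeta,\zeta_0)$ is standard Gaussian in $\mathbb R^k\times\mathbb R$.

The variable $t=h|\zeta_0|/\rho$ has density

$$\sqrt{2/\pi}\;(\rho/h)\,e^{-\rho^2t^2/(2h^2)},\qquad t>0.$$

Given $t$, the vector $w-v$ is distributed as $d+Z$, where $Z$ is a centered isotropic Gaussian vector of $V_S$ with variance $\sigma^2=h^2/t^2$ in each direction. Let $\psi(t)=\Pr(|\mathcal N(0,1)|<t)$. A change of variables, the symmetry of $D$ and F3 give

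$$\Pr(d+Z\in D)=e^{-\|d\|^2/(2\sigma^2)}\,\mathbb E\!\left[\mathbf 1_D(Z)\cosh\frac{\langle d,Z\rangle}{\sigma^2}\right]\ge e^{-\|d\|^2t^2/(2h^2)}\,\psi(t)^k.$$

Integrating over $t$ and using (7), we get

$$\Pr(w-v\in D)\ge\sqrt{2/\pi}\int_0^\infty e^{-(\nu+1)t^2/2}\,\psi(t)^k\,dt.$$

Now $\psi'(t)=\sqrt{2/\pi}\,e^{-t^2/2}$ and $e^{-t^2/2}\ge1-\psi(t)$. The right-hand side is therefore at least $\int_0^1(1-\psi)^\nu\psi^k\,d\psi=p$, as claimed.

*3) Counting and listing:* Suppose that there are $N_k$ significant supports of size $k$. A Gaussian pair captures at least $pN_k$ of them on average, and never more than (5). This proves the bound on $N_k$.

The algorithm must work with rational numbers. We replace each Gaussian entry by an independent dyadic variable whose distribution function is uniformly within $\tau$ of the Gaussian one.

Fix $S$ and $\eta=h$. By Cramer's rule, event (4) depends only on the signs of $k+1$ determinants, each of which is affine in any single entry of $(R,g)$. When the other entries are fixed, the event is thus a union of at most $2k+3$ disjoint intervals or points. Replacing the entries one at a time changes its probability by at most $2(2k+3)k(m+1)\tau$ in total. This is at most $p/2$ for some $\tau$ with $\log(1/\tau)=O(n+\log m)$, and such variables can be sampled in polynomial time.

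For each $k$, the algorithm draws $\lceil4n/p\rceil$ pairs and lists the candidates of step 1. It keeps those that are $\nu$-significant, which is checked in polynomial time, and it adds the empty set. A given significant support is missed with probability at most $e^{-2n}$. So the list is incomplete with probability at most $2^ne^{-2n}\le2^{-n}$.

It remains to check (3). For $0<\alpha<1$, we have $\binom sk\le\alpha^{-k}(1-\alpha)^{-(s-k)}$. Taking $\alpha=1-r^{-2}$ with $r>1$, and using $s-k\le(n-k)/2$, we obtain

$$U(n,k)\le r^n(r-1/r)^{-k}.$$

The choice $r=\varphi$ gives $U(n,k)\le\varphi^n$, hence the first bound. The choice $r=5/3$ gives $U(n,k)\le(5/3)^n(15/16)^k$. Together with $\binom{k+\nu}{k}\le(16/15)^k16^\nu$, this gives the second bound. ∎

### D. Sharpness of the analysis

**Theorem II.2.**

*(a) Let $1\le k\le n$ with $n-k$ even. There is an instance on which, for all small enough $\lambda$, $(\ell_0P+)$ has at least $U(n,k)$ minimizers and $(\ell_0P)$ has $\binom nk$ minimizers.*

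*(b) There is an instance on which all $2^n$ supports are $(n/4)$-significant. For large $n$, $(\ell_0P+)$ has more than $1.8^n$ minimizers on this instance for every $\lambda\in[2,9]$.*

*(c) For integers $\nu=\nu(n)\ge1$, the largest possible number of $\nu$-significant supports is $\varphi^{n+o(n)}$ if and only if $\nu=o(n)$.*

*Proof.* (a) We use the standard construction of cyclic polytopes. Write $n-k=2r$. Choose rational $A$ and $y$ so that $Ax=y$ holds exactly when $x=(\pi(1),\dots,\pi(n))$ for a polynomial $\pi$ of degree at most $2r$ with $\pi(0)=1$.

Every solution has at least $k$ non-zero entries. Exactly $\binom nk$ solutions have $k$ of them, one for each choice of $2r$ roots in $\{1,\dots,n\}$. The solution is non-negative when the roots form $r$ disjoint pairs of consecutive integers, and there are $\binom{n-r}{r}=U(n,k)$ such choices. Vectors with fewer than $k$ non-zero entries have an error bounded away from zero. So for small $\lambda$, the minimizers of either problem are its feasible $k$-sparse solutions of $Ax=y$.

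(b) Let $A$ be the identity matrix with an all-one row appended, and let $y=A\mathbf 1$. On any support $S$ of size $k\ge1$, all least squares coefficients equal $(n+1)/(k+1)$, and

$$E(S)=\frac{(n+1)^2}{k+1}-(n+1),\qquad\Delta(S)=\frac{(n+1)^2}{k(k+1)}.$$

Thus $E(S)/\Delta(S)=k(n-k)/(n+1)\le n/4$. For $\lambda\in[2,9]$, all supports of some size $k=n/\sqrt\lambda+O(1)$ are optimal, and $\binom nk>1.8^n$ for large $n$.

(c) The numbers $\binom{n-r}{r}$ sum to a Fibonacci number that is at least $\varphi^{n-1}$. So for some $k$, instance (a) has at least $\varphi^{n-1}/(n+1)$ positive supports with zero error. Together with Theorem II.1, this settles the case $\nu=o(n)$.

For $\nu<n/4$, take the block-diagonal sum of instance (b) with $4\nu$ atoms and instance (a) with $n-4\nu$ atoms. Multiply the second block and its data by a large number. Then the union of any support of the first block with any zero-error positive support of the second is $\nu$-significant. Since $16/\varphi^4>2$, this gives at least $2^\nu\varphi^{n-1}/(n+1)$ supports. The count is non-decreasing in $\nu$, so it cannot be $\varphi^{n+o(n)}$ unless $\nu=o(n)$. ∎

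## III. ALGORITHMS FOR NON-NEGATIVE ℓ₀ MINIMIZATION PROBLEMS

From now on, the data are rational, $\nu\in\{1,\dots,n\}$ and $q:=1+1/\nu$. Let $\mathcal L$ be the list of all $\nu$-significant supports. By Theorem II.1, it is obtained in time $O^*(T(n,\nu))$ with probability at least $1-2^{-n}$.

By (3), for every $c>\varphi$ there is a constant $\Lambda\ge1$ such that $\nu=\lceil n/\Lambda\rceil$ gives $T(n,\nu)=O(c^n)$. For $\Lambda=32$, the base is at most $(5/3)\,2^{1/8}<1.82$. The three guarantees listed in Section I follow from Theorems III.2 and III.4 with this choice of $\nu$.

### A. Backward elimination

The link between $\mathcal L$ and the minimization problems is backward greedy elimination [21], which we use only in the analysis.

**Lemma III.1.** *Every non-empty positive support $S$ strictly contains a positive support $S'$ with $E(S')=E(S)+\Delta(S)$. Consequently, every positive $S$ starts a chain of positive supports*

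$$S=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_t\in\mathcal L,\qquad t\ge0,$$

*with $E(S_{i+1})<qE(S_i)$ for $0\le i<t$.*

*Proof.* Choose $i\in S$ with the smallest $h_i$, and let $v'=\Pi_{S\setminus\{i\}}y$. By (2), $\langle u_l,v'\rangle\ge h_l-h_i\ge0$ for all $l\in S$. So $v'$ has non-negative coefficients. Let $S'\subseteq S\setminus\{i\}$ be their support. As $y-v'$ is orthogonal to $V_{S'}$, the support $S'$ is positive and $E(S')=E(S)+h_i^2$.

If $S\notin\mathcal L$, then $\Delta(S)<E(S)/\nu$, hence $E(S')<qE(S)$. We repeat this step until we reach $\mathcal L$, which contains the empty set. ∎

### B. Constrained problems

Let $E_K$ be the optimal excess error in $(\ell_0C'+)$, and let

$$\hat E_K:=\min\{E(S):S\in\mathcal L,\ |S|\le K\}.$$

**Theorem III.2.** *For all $1\le K\le n$, we have $E_K\le\hat E_K\le e^{K/\nu}E_K$. If $E_{K-1}\ge qE_K$, then $\hat E_K=E_K$.*

*Proof.* Apply Lemma III.1 to an optimal positive support. Since $t\le K$, we get $\hat E_K\le E(S_t)\le q^KE_K\le e^{K/\nu}E_K$. If $t\ge1$, then $E_{K-1}\le E(S_1)<qE_K$. So the condition $E_{K-1}\ge qE_K$ forces $t=0$. ∎

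The condition $E_{K-1}\ge qE_K$ holds as soon as the same inequality holds for the optimal values of $\|y-Ax\|^2$. Exactness can therefore fail only where the optimal error is nearly flat as a function of $K$.

The theorem also applies to a feasible instance of $(\ell_0C+)$, with optimal value $K\ge1$. The list contains a support of size at most $K$ whose residual norm is at most $e^{K/(2\nu)}\epsilon$. If $E_{K-1}\ge qE_K$, the sparsest feasible member of $\mathcal L$ is an exact solution.

Where the error is flat, many atoms can be dropped at little cost. This leads to ratios arbitrarily close to 1.

**Theorem III.3.** *Fix $0<\delta\le1$. For all rational $A$, $y$ and all $K$, a randomized algorithm approximates $(\ell_0C'+)$ within the factor $1+\delta$, with probability at least $1-2^{1-n}$, in time $O^*(c_\delta^{\,n})$, where*

$$c_\delta=\max\{1.97,\ 2(\delta/16)^{\delta/64}\}<2.$$

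*In particular, $c_{1/4}=1.97$.*

*Proof.* We may assume $K\le n$. Let $\nu=\lceil n/32\rceil$ and $j=\lfloor\delta n/64\rfloor$. The algorithm solves the NNLS problem on two families of supports and returns the best result.

- The first family consists of all sets of size at most $K$ obtained by adding at most $j$ atoms to a member of $\mathcal L$.
- The second family consists of $\big\lceil n\binom nK/\binom{n-K+j}{j}\big\rceil$ independent, uniformly random sets of size $K$, in the manner of [13].

Consider the chain of Lemma III.1 starting from an optimal positive support $S_0$.

*a) Case $|S_0\setminus S_t|\le j$:* The set $S_0$ belongs to the first family, so the output is optimal.

*b) Case $|S_0\setminus S_t|>j$:* The support $S'=S_{\min(t,j)}$ has at most $K-j$ atoms, and

$$E(S')\le q^jE_K\le e^{\delta/2}E_K\le(1+\delta)E_K.$$

A random set of size $K$ contains $S'$ with probability at least $\binom{n-K+j}{j}/\binom nK$. So some set of the second family contains $S'$, except with probability at most $e^{-n}$.

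To bound the running time, let $H$ be the binary entropy function. The first family is processed in time $O^*(\beta^n)$ with $\beta=(5/3)\,2^{1/8+H(1/64)}<1.97$. For the second family, if $K>3n/4$, then $\binom nK\le2^{H(1/4)n}<1.76^n$. Otherwise $n-K\ge n/4$, so $\binom{n-K+j}{j}\ge(16/\delta)^j$, and the family has size $O^*(2^n(\delta/16)^{\delta n/64})$. ∎

### C. Penalized problem

Up to an additive constant and the factor $\lambda$, the objective of $(\ell_0P+)$ at $x^S$ is $|S|+E(S)/\lambda$. Define

$$f(\lambda):=\min_{S\in\mathcal L}\Big(|S|+\frac{E(S)}\lambda\Big)=\min_{0\le K\le n}\Big(K+\frac{\hat E_K}\lambda\Big),$$

$$X:=\{\lambda>0:\ f(\lambda)>f(q^j\lambda)+j\ \text{ for some }j\in\{1,\dots,n\}\}.$$

Once the $n+1$ numbers $\hat E_K$ are known, membership of a rational $\lambda$ in $X$ is decided in polynomial time.

**Theorem III.4.**

*(a) If $\lambda\notin X$, every minimizer of $(\ell_0P+)$ equals $x^S$ for some $S\in\mathcal L$.*

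*(b) Every geometric grid $\{\lambda_0q^i:i\in\mathbb Z\}$ has fewer than $n$ points in $X$. Moreover, $\int_Xd\lambda/\lambda\le n/\nu$.*

*(c) For any $\lambda>0$, every minimizer $x$ with $E(x)\le\nu\lambda$ has its support in $\mathcal L$.*

*Proof.* (a) Suppose that $x^S$ is a minimizer with $S\notin\mathcal L$. Its chain in Lemma III.1 has length $1\le t\le n$, and

$$|S|+\frac{E(S)}\lambda>t+|S_t|+\frac{E(S_t)}{q^t\lambda}\ge t+f(q^t\lambda)\ge f(\lambda).$$

So a member of $\mathcal L$ is strictly better than $S$, a contradiction.

(b) The function $f$ is non-increasing and non-negative. Also $f\le n$, because $\mathcal L$ contains a support with zero excess error.

Let $I$ be a finite non-empty set of integers $i$ with $\lambda_0q^i\in X$. Take the smallest $i\in I$ and an integer $j$ witnessing that $\lambda_0q^i\in X$. Remove $[i,i+j)$ from $I$ and repeat. This covers $I$ by disjoint intervals $[i,i+j)$, each satisfying

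$$j<f(\lambda_0q^i)-f(\lambda_0q^{i+j}).$$

Summing over these intervals gives $|I|<n$. Integrating this count over $\lambda_0\in[1,q)$ with respect to $d\lambda_0/\lambda_0$ gives $\int_Xd\lambda/\lambda\le n\ln q\le n/\nu$.

(c) If $x^S$ is a minimizer, the first part of Lemma III.1 implies $\Delta(S)\ge\lambda$. Hence $E(S)\le\nu\lambda\le\nu\Delta(S)$. ∎

By (b), for any prescribed $\lambda$, one can find $\lambda'\in[\lambda,e^{n/\nu}\lambda]$ for which all minimizers are listed. Part (c) covers a common statistical regime. Suppose that $\lambda=2\sigma^2\ln n$, where $\sigma^2$ is the noise variance, and that a minimizer has excess error $O(n\sigma^2)$. Then $\nu=O(n/\ln n)$ suffices, and this minimizer is found in time $O^*(\varphi^{n+o(n)})$.

Theorem II.2 shows the limits of any such listing result. By its part (a), there can be $\varphi^{n-o(n)}$ minimizers on a whole interval $(0,\lambda_1)$, which has infinite logarithmic measure. So the base $\varphi$ cannot be lowered. For the same reason, the signed problem requires base 2. By its part (b), an exceptional set of positive measure is unavoidable for every base below $1.8$.

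## IV. CONCLUSION

Non-negativity leaves ℓ₀ minimization NP-hard [1], but it gives an exponential advantage that needs no assumption on the dictionary and persists under noise. With any base above the golden ratio, a randomized algorithm solves the penalized problem exactly outside a set of parameters of bounded logarithmic measure. It also approximates $(\ell_0C'+)$ within a constant factor.

The main open question is whether the remaining values of $\lambda$ and $K$ can be handled exactly with a base below 2. The example of Section I shows that such an algorithm could not list all minimizers. Likewise, our lower bounds concern listing only, and they do not exclude finding a single minimizer faster than $\varphi^n$.

The exact number of significant supports is also unknown. Its base stays below 2 for $\nu=\lceil n/16\rceil$ by (3), and it reaches 2 at $\nu=n/4$ by Theorem II.2. It would be interesting to locate the transition.

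Finally, the proof relies on random sketches and on the rotation invariance of the Euclidean norm. A deterministic version, or an extension to the $\ell_p$ data terms considered in [1], would need further ideas.

## REFERENCES

[1] T. T. Nguyen, C. Soussen, J. Idier, and E.-H. Djermoune, "NP-hardness of ℓ₀ minimization problems: revision and extension to the non-negative setting", in *Proc. SampTA*, 2019.

[2] B. K. Natarajan, "Sparse approximate solutions to linear systems", *SIAM J. Comput.*, vol. 24, no. 2, pp. 227–234, 1995.

[3] P. McMullen, "The maximum numbers of faces of a convex polytope", *Mathematika*, vol. 17, pp. 179–184, 1970.

[4] B. A. Burton, "The complexity of the normal surface solution space", arXiv:0911.5498, 2009.

[5] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming", *USSR Comput. Math. Math. Phys.*, vol. 20, no. 5, pp. 223–228, 1980.

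[6] D. Avis and K. Fukuda, "A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra", *Discrete Comput. Geom.*, vol. 8, pp. 295–313, 1992.

[7] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions", *J. Amer. Statist. Assoc.*, vol. 62, pp. 626–633, 1967.

[8] G. M. Furnival and R. W. Wilson, "Regressions by leaps and bounds", *Technometrics*, vol. 16, no. 4, pp. 499–511, 1974.

[9] N. Nadisic, A. Vandaele, N. Gillis, and J. E. Cohen, "Exact sparse nonnegative least squares", in *Proc. IEEE ICASSP*, 2020.

[10] S. Har-Peled, P. Indyk, and S. Mahabadi, "Approximate sparse linear regression", in *Proc. ICALP*, 2018.

[11] A. Bhaskara, A. T. Suresh, and M. Zadimoghaddam, "Sparse solutions to nonnegative linear systems and applications", in *Proc. AISTATS*, 2015, pp. 83–92.

[12] A. Bhaskara and S. Lattanzi, "Non-negative sparse regression and column subset selection with L1 error", in *Proc. ITCS*, 2018.

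[13] B. C. Esmer, A. Kulik, D. Marx, D. Neuen, and R. Sharma, "Faster exponential-time approximation algorithms using approximate monotone local search", in *Proc. ESA*, 2022.

[14] A. Gupte and V. Vaikuntanathan, "The fine-grained hardness of sparse linear regression", arXiv:2106.03131, 2021.

[15] J. Alman and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs", arXiv:2610.06783, 2026.

[16] N. Fischer, "The hyperclique hypothesis is false", arXiv:2611.03880, 2026.

[17] U. Wagner and E. Welzl, "A continuous analogue of the upper bound theorem", *Discrete Comput. Geom.*, vol. 26, pp. 205–219, 2001.

[18] B. Grünbaum, "Grassmann angles of convex polytopes", *Acta Math.*, vol. 121, pp. 293–302, 1968.

[19] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming", *Proc. Natl. Acad. Sci. USA*, vol. 102, no. 27, pp. 9446–9451, 2005.

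[20] D. C. Ahfock, W. J. Astle, and S. Richardson, "Statistical properties of sketching algorithms", *Biometrika*, vol. 108, no. 2, pp. 283–297, 2021.

[21] C. Couvreur and Y. Bresler, "On the optimality of the backward greedy algorithm for the subset selection problem", *SIAM J. Matrix Anal. Appl.*, vol. 21, no. 3, pp. 797–808, 2000.
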